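\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ex}[Th]{Example}

\begin{document}

\title{Efficient, Envy-Free and Weakly Strategy-Proof\\ Random Assignment with Non-Integer Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Agents with strict preferences each receive one object, and every object has a minimum and a maximum quota on its expected load. With integer quotas, the Probabilistic Serial (PS) mechanism is known to be ordinally efficient, envy-free and weakly strategy-proof. We ask how far integrality can be relaxed. Among sets of rational quota pairs, exactly four are maximal such that some mechanism has these three properties in every market: integer quotas; minima of at least one; no minima and maxima of at least one; no maxima and minima that are zero or at least one. Yet among markets with no quota strictly between zero and one, impossibility is exceptional. For fixed numbers of agents and objects, a small perturbation of PS has all three properties outside finitely many hyperplanes, including on open sets where PS itself is not weakly strategy-proof. The threshold of one cannot be lowered.
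\end{abstract}

\section{Introduction}

Students are to be assigned to projects, each of which has a lower and an upper quota. \citet{bojko} extends the Probabilistic Serial mechanism of \citet{bm} to this problem. His mechanism, PSLQ, is ordinally efficient, envy-free and, when the quotas are integers, weakly strategy-proof. He also gives a market with two students and quotas of $2/3$ in which no mechanism has all three properties, and remarks that small perturbations of integer quotas lead to the same impossibility.

Non-integer quotas arise when a quota is a target for average enrolment, or when each student needs several seats. This paper studies what lies between the positive result and the counterexample. Call a market \emph{solvable} if some mechanism for it has the three properties.

Our first result is that, when no quota lies strictly between $0$ and $1$, almost every market is solvable (Theorem~\ref{th:generic} and Corollary~\ref{cor:generic}). PSLQ does not show this, since it fails weak strategy-proofness on open sets of such markets. We repair it by moving an arbitrarily small amount of probability. For instance, take three students and three projects, with an upper quota of $1$ on one project, a lower quota of $\gamma$ on another, and no other constraint. PSLQ fails for every $\gamma\in[4/3,3/2]$. The market is nevertheless solvable throughout this interval, except at $\gamma=3/2$, where no mechanism works. If a single quota below $1$ is permitted, however close to $1$, there are open sets of unsolvable markets (Proposition~\ref{prop:sharp}).

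Our second result is a classification (Theorem~\ref{th:domains}). Suppose a designer announces which pairs of lower and upper quotas projects may choose. Among sets of rational pairs, exactly four are maximal such that every resulting market is solvable. The integer pairs form one of them, and adding any single real pair to this set produces an unsolvable market. The same four sets determine, for real pairs, when PSLQ is weakly strategy-proof in every market. For an individual market, deciding solvability is coNP-hard when numbers are written in binary (Proposition~\ref{prop:hard}).

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:pslq} describes the profitable manipulations of PSLQ, Section~\ref{sec:generic} constructs the new mechanism, and Section~\ref{sec:domains} gives the classification. Section~\ref{sec:multi} applies it to multi-unit demand and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

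\section{Related Literature}\label{sec:lit}

Weak strategy-proofness of PS under integer constraints was established by \citet{fsz} for matroids, and by \citet{bojko} and \citet{st} for lower and upper quotas. Bojko observes that a profitable manipulation requires a student who eats a project alone, and leaves open which real quotas admit one. Lemma~\ref{lem:manip} sharpens his observation. \citet{nguyen} obtains a tight condition, in terms of the smallest marginal capacity of an integral polymatroid, for truth-telling to be dominant for a given utility function.

Fractional supplies without flexible lower quotas have been studied under lexicographic preferences. \citet{sv} show that the serial mechanism is strategy-proof in this sense when every supply is at least one. Our proof of Lemma~\ref{lem:manip} adapts their argument about the first object whose exhaustion is delayed. \citet{ss} show that the bound of one is tight. They also show that, for given supplies summing to the number of agents, efficiency, envy-freeness and lexicographic strategy-proofness are attainable only if the serial mechanism attains them. Weak strategy-proofness is a weaker requirement, so their impossibilities do not imply ours. Moreover, Example~\ref{ex:main} shows that the analogue of their equivalence fails in our setting.

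Impossibilities for weak strategy-proofness are known for particular small markets, due to \citet{kojima} for multi-unit demand, \citet{ass} for type-specific quotas, and \citet{bojko}. Our negative results use the pattern of Bojko's proof, in which two students have conflicting deviations from one profile. The new work lies in forcing this conflict with many students and prescribed quotas, where efficiency and envy-freeness determine neither the assignment nor, in general, the loads.

\section{The model}\label{sec:model}

A \emph{market} consists of students $1,\dots,n$, a finite set $P$ of projects, and real quotas $0\le l(p)\le u(p)$ with $l(P)\le n\le u(P)$. We require $u(p)>0$ and allow $u(p)=\infty$. For any vector $v$, we write $v(X)=\sum_{p\in X}v_p$. A project is \emph{rigid} if $l(p)=u(p)$ and \emph{flexible} otherwise. A quota is \emph{small} if it lies in $(0,1)$.

A \emph{random assignment} is a non-negative matrix $R=[r_{ip}]$ whose rows sum to one and whose \emph{loads} $x_p=\sum_i r_{ip}$ satisfy $l(p)\le x_p\le u(p)$. Student $i$ \emph{holds} $p$ if $r_{ip}>0$. Project $p$ is \emph{full} if $x_p=u(p)$ and \emph{in surplus} if $x_p>l(p)$. Each student has a strict order $\succ_i$ on $P$, and a \emph{mechanism} for a given market maps profiles of such orders to random assignments.

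\subsection{Efficiency, incentives and fairness}

An \emph{upper set} of $i$ is an initial segment of $\succ_i$. A row $r_i$ \emph{dominates} $r_i'$ if $r_i(U)\ge r_i'(U)$ for all upper sets $U$ of $i$, and does so \emph{strictly} if also $r_i\ne r_i'$. An assignment is \emph{ordinally efficient} if no other assignment gives every student a dominating row. It is \emph{envy-free} if each student's row dominates every other row with respect to her order.

A mechanism is \emph{weakly strategy-proof} if no misreport gives a student a row that strictly dominates her truthful row. It is \emph{lexicographically strategy-proof} if, whenever a misreport changes her row, it lowers her share of the best project whose share changes. The second property implies the first.

Every ordinally efficient and envy-free assignment has the following immediate properties.
\begin{enumerate}
\item[(F1)] If $i$ holds $q$ and prefers $p$ to $q$, then nobody who prefers $q$ to $p$ holds $p$.
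\item[(F2)] If $i$ holds $q$ and prefers $p$ to $q$, then $p$ is full or $q$ is not in surplus.
\item[(F3)] Two students have equal shares of any upper set that they have in common.
\end{enumerate}
To verify efficiency we use a price argument of a standard kind.

\begin{Lemma}\label{lem:cert}
An assignment is ordinally efficient if there are numbers $\pi_p$, $p\in P$, and $\pi^*$ such that:
\begin{enumerate}
\item[(i)] $\pi_p<\pi_q$ whenever some holder of $q$ prefers $p$ to $q$;
\item[(ii)] $p$ is full if $\pi_p<\pi^*$, and $x_p=l(p)$ if $\pi_p>\pi^*$.
\end{enumerate}
\end{Lemma}
\begin{proof} Appendix~\ref{app:cert}. \end{proof}

\section{The Probabilistic Serial mechanism under Lower Quotas}\label{sec:pslq}

\subsection{The eating algorithm}

We use the form of PSLQ given by \citet{st}. For current loads $x$, put $K(x)=\sum_p\max\{x_p,l(p)\}$. Project $p$ is \emph{open} if $x_p<l(p)$, or if $x_p<u(p)$ and $K(x)<n$. During the time interval $[0,1)$, every student eats her best open project at unit speed. The record of who eats what at each time is the \emph{run}.

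Throughout the run $x\le u$ and $K(x)\le n$, and closed projects stay closed. If all projects are closed then $x(P)\ge n$, so some project is open at every time before $1$. At time $1$ we have $x(P)=n\geq K(x)$, so all quotas are met.

Let $t_p$ be the closing time of $p$, and let $t_c$ be the first time at which $K(x)=n$. Let $s_{ip}=\max\{t_q:q\succ_i p\}$, with $\max\emptyset=0$. Then $r_{ip}=(t_p-s_{ip})_+$, and the final loads satisfy
\begin{equation}\label{eq:threshold}
t_p<t_c\ \Rightarrow\ x_p=u(p),\qquad t_p>t_c\ \Rightarrow\ x_p=l(p).
\end{equation}
So PSLQ is ordinally efficient for all real quotas, by Lemma~\ref{lem:cert} with $\pi_p=t_p$ and $\pi^*=t_c$. It is envy-free because $r_i(U)=\max_{p\in U}t_p\ge r_j(U)$ for each upper set $U$ of $i$. When $l=u=q$, we call it \emph{PS with supplies $q$}.

\subsection{Profitable manipulations}

\begin{Ex}\label{ex:main}
There are three students. Projects $a,b,c$ have quota pairs $(0,\infty)$, $(0,\beta)$ and $(\gamma,\infty)$, where $\beta,\gamma\ge1$. Put $\sigma=3-\beta-\gamma$ and suppose that
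\[
\beta\le2\sigma\le\gamma .
\]
These conditions define a triangle in the $(\beta,\gamma)$-plane with vertices $(1,4/3)$, $(1,3/2)$ and $(6/5,6/5)$. Student 1 ranks $a,b,c$ and the others rank $b,c,a$. PSLQ gives student 1 the shares $(\sigma,0,1-\sigma)$ of $(a,b,c)$. If she reports $b,a,c$, she receives $(\sigma,\beta/3,1-\sigma-\beta/3)$, which strictly dominates. Nobody competes with her for $a$, so postponing it costs her nothing.
\end{Ex}

Without small quotas, all profitable manipulations have this form.

\begin{Def}
In a market without small quotas, a run is \emph{exposed at $(i,a)$} if:
\begin{enumerate}
\item[(E1)] $i$ is the only holder of $a$, with $0<x_a<1$ and $t_a<1$;
\item[(E2)] every other project $p$ with $x_p>0$ and $t_p\le t_a$ is full;
\item[(E3)] some full project closes after $s_{ia}$.
\end{enumerate}
An exposed run is \emph{degenerate} if some full project closes exactly at $t_a$.
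\end{Def}

In an exposed run, $l(a)=0<x_a<u(a)$, so $t_a=t_c$ by \eqref{eq:threshold}. Every other load equals one of the quotas of its project. In particular, the pair $(i,a)$ is unique.

\begin{Lemma}\label{lem:manip}
Suppose that a misreport by $i$ changes the run, and use primes for the run under the misreport. Let $t_0$ be the first time at which the runs differ, and let $a$ be the project that $i$ eats at $t_0$ when truthful. Then $s_{ia}=t_0<s'_{ia}$. The projects she prefers to $a$ are closed at $t_0$, and she has the same shares of them in both runs, with total $t_0$. If $r'_{ia}\ge r_{ia}$, then the following also hold.
\begin{enumerate}
\item If $x'=x$, then $x_a<1$ and $i$ is the only holder of $a$ in both runs.
\item If the market has no small quota, then $x'=x$ and the truthful run is exposed at $(i,a)$.
\end{enumerate}
\end{Lemma}
\begin{proof} Appendix~\ref{app:manip}. \end{proof}

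Thus, in a market with no small quota and no exposed run, PSLQ is lexicographically strategy-proof.

\section{A mechanism for almost all quotas}\label{sec:generic}

Consider a market with no small quota, no rigid project, and no profile whose run is degenerate. We give the student in an exposed run a little more of her project $a$, and make this bonus smaller the later she starts eating it.

Fix a small $\varepsilon>0$. The mechanism $\Phi^\varepsilon$ first runs PSLQ. If the run is not exposed, it returns the result. Suppose the run is exposed at $(i,a)$, and let $t^*$ be the last time at which a full project closes. Full projects are in surplus, so \eqref{eq:threshold}, (E3) and non-degeneracy give $s_{ia}<t^*<t_c$. Let $B^*$ be the set of projects that close at $t^*$. Let $h_b$ be the number of holders of $b$, and put $H=\sum_{b\in B^*}h_b$. Define
\[
\delta=\varepsilon(1-s_{ia}),\qquad x^\varepsilon_a=x_a+\delta,\qquad x_b^\varepsilon=x_b-\delta h_b/H\quad(b\in B^*),
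\]
and $x^\varepsilon_p=x_p$ for all other $p$. Then $\Phi^\varepsilon$ returns PS with supplies $x^\varepsilon$, run on the projects with $x_p>0$.

\begin{Th}\label{th:generic}
Suppose a market has no small quota, no rigid project and no degenerate run. For all sufficiently small $\varepsilon>0$, the mechanism $\Phi^\varepsilon$ is anonymous, ordinally efficient, envy-free and weakly strategy-proof. It converges to PSLQ as $\varepsilon\to0$.
\end{Th}

\begin{Cor}\label{cor:generic}
\begin{enumerate}
\item Suppose a market has no small quota and no rigid project. It is solvable unless there is $C\subseteq P$ with $l(C)>0$ such that $n-l(C)$ is a rational linear combination of finite upper quotas of projects outside $C$.
\item Fix $n$ and $P$, and fix which lower quotas are zero and which upper quotas are infinite. Let the remaining quotas range over $[1,\infty)$. The unsolvable markets lie in a finite union of hyperplanes, outside which Theorem~\ref{th:generic} applies.
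\end{enumerate}
\end{Cor}
\begin{proof} Both results are proved in Appendix~\ref{app:generic}. \end{proof}

In Example~\ref{ex:main}, the bonus of student 1 is paid for by the holders of $b$. Student 2 could recover her loss by ranking $a$ second. If $\beta<2\sigma$, she would then receive a share of $a$, her worst project, which does not vanish with $\varepsilon$. If $\beta=2\sigma$, nothing deters her. The next result confirms this, and shows that none of the three hypotheses of Theorem~\ref{th:generic} can be dropped.

\begin{Prop}\label{prop:sharp}
\begin{enumerate}
\item A market of Example~\ref{ex:main} is solvable if and only if $\beta<2\sigma$. None of these markets has an ordinally efficient, envy-free and lexicographically strategy-proof mechanism.
\item Let $\alpha\in(0,1)$ and let $n$ be large. Among markets without lower quotas, there is one with a single upper quota $\alpha$ and all others equal to $1$ such that every market near it is unsolvable. The same holds with the roles of lower and upper quotas exchanged.
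\item For $0<\varepsilon\le1/3$, the market with four students and quota pairs $(0,\infty)$, $(2,2)$, $(2-\varepsilon,2-\varepsilon)$ is unsolvable.
\end{enumerate}
\end{Prop}
\begin{proof} Appendix~\ref{app:props}. \end{proof}

\section{Maximal quota domains}\label{sec:domains}

Let $\mathcal Q$ be a set of quota pairs $(l,u)$. A \emph{market over $\mathcal Q$} has any number of students and any number of projects, each project having a pair from $\mathcal Q$. We assume that each pair in $\mathcal Q$ occurs in some market over $\mathcal Q$. This is automatic if the pairs are rational or one of them is flexible. Define
\begin{align*}
\mathcal Q_1&=\{(l,u): l\in\mathbb Z,\ u\in\mathbb Z\cup\{\infty\}\}, &
\mathcal Q_2&=\{(l,u): l\ge1\},\\
\mathcal Q_3&=\{(0,u): u\ge1\}, &
\mathcal Q_4&=\{(l,\infty): l=0\text{ or }l\ge1\}.
\end{align*}
None of these sets contains another, even when restricted to rational pairs. (We count a pair as rational if its finite entries are.)

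\begin{Th}\label{th:domains}
The following are equivalent.
\begin{enumerate}
\item PSLQ is weakly strategy-proof in every market over $\mathcal Q$.
\item Every market over $\mathcal Q$ has an ordinally efficient, envy-free and lexicographically strategy-proof mechanism.
\item $\mathcal Q$ is contained in one of $\mathcal Q_1,\mathcal Q_2,\mathcal Q_3,\mathcal Q_4$.
\end{enumerate}
If all pairs in $\mathcal Q$ are rational, or $\mathcal Q$ contains a rigid pair or a small quota, they are also equivalent to:
\begin{enumerate}
\setcounter{enumi}{3}
\item Every market over $\mathcal Q$ is solvable.
\end{enumerate}
\end{Th}
\begin{proof} Appendices~\ref{app:obstr} and~\ref{app:domains}. \end{proof}

Since $\mathcal Q_1$ contains rigid pairs, adding any further real pair to it produces an unsolvable market. In this sense Bojko's theorem cannot be improved, whatever mechanism is used.

Some hypothesis is needed for the last equivalence. The set $\{(0,1),(\sqrt2,\infty)\}$ lies in none of the four domains, yet every market over it is solvable by Corollary~\ref{cor:generic}.

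For individual markets, an easily checked criterion is unlikely to exist.

\begin{Prop}\label{prop:hard}
With $n$ and the quotas written in binary, it is coNP-hard to decide whether a market is solvable. This holds even if no quota is small and only one project has non-integer quotas.
\end{Prop}
\begin{proof} Appendix~\ref{app:props}. \end{proof}

\section{Multi-unit demand}\label{sec:multi}

Bojko also considers integer quotas when each student receives $q$ seats, possibly several at the same project. Dividing all shares and quotas by $q$ gives our model with rational quotas. Theorem~\ref{th:domains} therefore applies directly.

\begin{Cor}
With demand $q$, every market over a set of integer quota pairs is solvable if and only if one of the following holds: all finite quotas are multiples of $q$; all lower quotas are at least $q$; all lower quotas are zero and all upper quotas are at least $q$; all upper quotas are infinite and all positive lower quotas are at least $q$.
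\end{Cor}

\section{Conclusion}\label{sec:concl}

A designer who wants a guarantee for all markets over a set of rational quota pairs has four maximal choices, and PSLQ serves in each. A designer facing one market without small quotas can almost always attain the three properties, but may need a different mechanism. We have not classified the sets $\mathcal Q$ over which every market is solvable when $\mathcal Q$ has irrational quotas, no rigid pair and no small quota. Nor do we know exactly which markets with degenerate runs are unsolvable.

\begin{thebibliography}{9}
\bibitem[Ashlagi et~al.(2020)]{ass} Ashlagi, I., Saberi, A. and Shameli, A. (2020). Assignment mechanisms under distributional constraints. \emph{Operations Research}, 68(2).
\bibitem[Bogomolnaia and Moulin(2001)]{bm} Bogomolnaia, A. and Moulin, H. (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100(2), 295--328.
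\bibitem[Bojko(2020)]{bojko} Bojko, M. (2020). The Probabilistic Serial and Random Priority mechanisms with minimum quotas. arXiv:2012.11028.
\bibitem[Fujishige et~al.(2018)]{fsz} Fujishige, S., Sano, Y. and Zhan, P. (2018). The random assignment problem with submodular constraints on goods. \emph{ACM Transactions on Economics and Computation}, 6(1).
\bibitem[Kojima(2009)]{kojima} Kojima, F. (2009). Random assignment of multiple indivisible objects. \emph{Mathematical Social Sciences}, 57(1), 134--142.
\bibitem[Nguyen(2026)]{nguyen} Nguyen, T. (2026). What makes a market large? arXiv:2612.06241.
\bibitem[Saban and Sethuraman(2014)]{ss} Saban, D. and Sethuraman, J. (2014). A note on object allocation under lexicographic preferences. \emph{Journal of Mathematical Economics}, 50.
\bibitem[Sandholtz and Tai(2026)]{st} Sandholtz, W. and Tai, A. (2026). Random matching with minimums. arXiv:2605.26367.
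\bibitem[Schulman and Vazirani(2012)]{sv} Schulman, L. J. and Vazirani, V. V. (2012). Allocation of divisible goods under lexicographic preferences. arXiv:1206.4366.
\end{thebibliography}

\appendix
\section*{Proofs}

\section{Lemma~\ref{lem:cert}}\label{app:cert}

Suppose $R'\ne R$ gives every student a dominating row. For student $i$, put $\varphi(p)=\max\{\pi_q:q\succeq_i p\}$. This function is non-decreasing down her ranking and is at least $\pi_p$. By (i), it equals $\pi_p$ on the projects she holds in $R$. Summation by parts gives
\[
\sum_p\pi_pr'_{ip}\le\sum_p\varphi(p)r'_{ip}\le\sum_p\varphi(p)r_{ip}=\sum_p\pi_pr_{ip}.
\]
If $r'_i\ne r_i$, the middle inequality is strict. Indeed, let $q$ be her worst project on which the rows differ. The projects above $q$ have a strictly larger total share in $R'$, and $r_{iq}>r'_{iq}\geq0$. By (i), $\varphi$ increases strictly at $q$.

Summing over students gives $\sum_p\pi_p(x'_p-x_p)<0$. But this sum equals $\sum_p(\pi_p-\pi^*)(x'_p-x_p)$, whose terms are non-negative by (ii). \qed

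\section{Lemma~\ref{lem:manip}}\label{app:manip}

The same projects are open at $t_0$ in both runs, so only $i$ acts differently at that time. Under the misreport she eats some $b\ne a$. A student stays with a project until it closes, so before $t_0$ she has eaten no project that is still open at $t_0$. Hence $s_{ia}=t_0<t'_b\le s'_{ia}$. Everything she ate before $t_0$ is truly better than $a$, and everything truly better than $a$ is closed at $t_0$. This proves the opening assertions.

Now assume $r'_{ia}\ge r_{ia}$. Call $p$ \emph{late} if $t'_p>t_p$. Since $t'_a\ge t'_b+r_{ia}>t_a$, project $a$ is late. Every late $p$ has $t_p>t_0$. Therefore
\begin{equation}\label{eq:late}
r_{ip}=0\quad\text{for every late }p\ne a\text{ with }t_p\le t_a .
\end{equation}

\subsubsection*{Statement 1}

Suppose $x'=x$. Among the late projects with positive load, let $p$ have the least $t_p$, so that $t_p\le t_a$. Let $j\ne i$ hold $p$ in the truthful run. A project with positive load that $j$ prefers to $p$ closes by $s_{jp}<t_p$, so it is not late. Projects with zero load are eaten in neither run. Under the misreport, $j$ therefore eats $p$ throughout $[s_{jp},t'_p)$, and $r'_{jp}>r_{jp}$.

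We also have $r'_{ip}\ge r_{ip}$, by assumption or by \eqref{eq:late}. As $x'_p=x_p$, there is no such $j$. So $i$ is the only holder of $p$, and \eqref{eq:late} gives $p=a$. This applies to every choice of $p$, so
\begin{equation}\label{eq:onlylate}
a\text{ is the only late project with positive load and }t_p\le t_a.
\end{equation}
Finally, $x_a=r_{ia}\le t_a<t'_a\le1$. Since $r'_{ia}\ge x_a=x'_a$, student $i$ is also the only holder under the misreport.

\subsubsection*{Statement 2}

Let $\theta\le t_a$ be the least truthful closing time of a late project. Let $p$ be any late project with $t_p=\theta$. If $j\ne i$ holds $p$ in the truthful run, no project that she prefers to $p$ is late. Under the misreport she therefore eats $p$ throughout $[s_{jp},t'_p)$. With \eqref{eq:late} and $r'_{ia}\ge r_{ia}$, this gives $x'_p\ge x_p$. We claim that
\[
t_c\le\theta<t'_c .
\]

Suppose $p\ne a$. Under the misreport, $p$ has load at least $x_p\ge l(p)$ at time $\theta$ and is still open. Hence $x_p<u(p)$, so $t_c\le\theta$. Also $K<n$ at that time, so $\theta<t'_c$.

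Suppose $p=a$. If $a$ has a holder other than $i$, then $x'_a>x_a$. If not, then $0<x_a=r_{ia}<1$, and the absence of small quotas gives $l(a)=0$ and $u(a)\ge1$. In both cases $x_a<u(a)$ and $x'_a>l(a)$. By \eqref{eq:threshold}, $t_c\le t_a=\theta<t'_a\le t'_c$, proving the claim.

We next show that $x'_q\ge x_q$ for all $q$. This is clear if $x_q=l(q)$. Otherwise $t_q\le t_c\le\theta$. If $q$ is late, then $t_q=\theta$, a case treated above. If it is not, then $t'_q\le\theta<t'_c$, so $q$ is full under the misreport. Both load vectors sum to $n$, so $x'=x$.

Statement 1 now gives (E1). It also gives $l(a)=0<x'_a<u(a)$, so $t'_a=t'_c$. By \eqref{eq:onlylate}, any other project with positive load and $t_p\le t_a$ has $t'_p\le t_a<t'_c$. It is therefore full, which is (E2). Likewise $t'_b<t'_c$, so $b$ is full. As $t_b>t_0=s_{ia}$, this is (E3). \qed

\section{Theorem~\ref{th:generic} and Corollary~\ref{cor:generic}}\label{app:generic}

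There are finitely many profiles, so $\varepsilon$ may be chosen small enough for all of them at once. Anonymity is clear. The vector $x^\varepsilon$ sums to $n$ and respects the quotas, because $a$ is not full and the projects in $B^*$ are in surplus. Envy-freeness holds because every output is a PSLQ assignment for some quotas.

\subsubsection*{Convergence}

The closing times of PS with positive supplies $q$ solve
\[
q_p=\sum_j\bigl(t_p-s_{jp}(t)\bigr)_+\quad\text{for all }p,\qquad t\in[0,1]^P .
\]
The solution is unique. Given two solutions $t\ne t'$, choose $p$ with $t_p\ne t'_p$ and $\min\{t_p,t'_p\}$ least, say $t_p<t'_p$. Each $j$ with $s_{jp}(t)<t_p$ has $s_{jp}(t')=s_{jp}(t)$, and there is at least one such $j$. The right-hand side for $p$ is then larger at $t'$, a contradiction. Uniqueness and compactness imply that the closing times, and hence the assignment, are continuous in $q$.

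In a PSLQ run, a project with positive load reaches its final load exactly when it closes. So PS with supplies $x$, on these projects, reproduces the run. Thus $\Phi^\varepsilon$ converges to PSLQ.

\subsubsection*{The modified run}

Suppose the PSLQ run is exposed at $(i,a)$, and put $\pi^*=t^*-\delta/H$. For small $\varepsilon$, we have $s_{ia}<\pi^*$, and no project closes in $[\pi^*,t^*)$. The modified run agrees with the original until $\pi^*$, when precisely the projects in $B^*$ close.

By (E2), $a$ is the only project with positive load that closes in $(t^*,t_c]$ in the original run. Every project that closes later has a positive amount left at $t_c$. Hence, for small $\varepsilon$, each student eats during $[\pi^*,t_c+\delta)$ what she originally ate during $[t^*,t_c)$. Student $i$ remains the only holder of $a$, which closes at $t_c+\delta$. The projects then left open have supplies $l(p)\ge1$. In particular, the modified run before $t_c+\delta$ is determined by the original run.

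\subsubsection*{Ordinal efficiency}

We apply Lemma~\ref{lem:cert} to the modified assignment. Put $\pi_p=\pi^*$ if $p=a$ or $x_p=0$. Otherwise let $\pi_p$ be the modified closing time. Projects with $\pi_p<\pi^*$ are full, and those with $\pi_p>\pi^*$ originally closed after $t_c$. This gives (ii).

For (i), let $j$ hold $q$ and prefer $p$ to $q$.
\begin{itemize}
\item If $q=a$, then $j=i$. Project $p$ closed by $s_{ia}$, so it is full and $\pi_p\le s_{ia}<\pi^*$.
\item If $q\ne a$, $p\ne a$ and $x_p>0$, then $p$ closes before $q$ in the modified run.
\item If $q\ne a$ and either $p=a$ or $x_p=0$, then $p$ was not full, so it was open until $t_c$ in the original run. Hence $j$ did not eat $q$ before $\pi^*$, and $\pi_q>\pi^*$.
\end{itemize}

\subsubsection*{Weak strategy-proofness}

Consider a misreport by a student $i$.

\textbf{Case 1: the PSLQ run is unchanged.} If it is not exposed, the outcome is unchanged. If it is exposed, both outcomes come from PS with the same supplies $x^\varepsilon$, and the two modified runs agree before $t_c+\delta$. If they differ later, the project that $i$ truthfully eats at the first difference has supply at least $1$. Apply statement 1 of Lemma~\ref{lem:manip} to the market with rigid quotas $x^\varepsilon$. The misreport gives her strictly less of that project and the same shares of all better ones, so it does not give a dominating row.

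In the remaining cases the PSLQ run changes. Take $t_0$ and $a$ from Lemma~\ref{lem:manip}, and let $U$ be the true upper set of $i$ that ends at $a$.

\textbf{Case 2: $r'_{ia}<r_{ia}$ under PSLQ.} Then $r'_i(U)<r_i(U)$ under PSLQ. By convergence, the same holds under $\Phi^\varepsilon$ for small $\varepsilon$.

\textbf{Case 3: $r'_{ia}\ge r_{ia}$ under PSLQ.} The truthful run is exposed at $(i,a)$, so $\Phi^\varepsilon$ gives $i$ the share $t_0+x_a+\varepsilon(1-t_0)$ of $U$. If the run under the misreport is not exposed, she receives $t_0+x_a$. If it is exposed, it is exposed at $(i,a)$, since $x'=x$ and she is the only holder of $a$. Its modification starts after $s'_{ia}>t_0$, so she receives $t_0+x_a+\varepsilon(1-s'_{ia})$. Either way her share of $U$ falls. \qed

\subsubsection*{Corollary~\ref{cor:generic}}

Consider a degenerate run, exposed at $(i,a)$, in a market with no small quota and no rigid project. Let $A$ be the set of full projects and $C$ the set of projects that close after $t_c$. These sets are disjoint, and $l(C)>0$ because $t_c<1$. For some $b\in A$,
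\begin{equation}\label{eq:hyper}
n-l(C)=u(A)+x_a=u(A)+t_b-s_{ia}.
\end{equation}
If $p\in A$ has set of holders $N_p$, then $t_p=\bigl(u(p)+\sum_{j\in N_p}s_{jp}\bigr)/|N_p|$. Each $s_{jp}$ here is smaller than $t_p\le t_c$, so it is zero or the closing time of an earlier project in $A$. The number $s_{ia}$ is also zero or such a closing time.

By induction on closing times, the right-hand side of \eqref{eq:hyper} is a rational linear form in $(u(p))_{p\in A}$. The form comes from a finite list that depends only on $n$ and $P$. This proves statement 1. As $l(C)>0$, some variable lower quota has coefficient $-1$ in \eqref{eq:hyper}, so each such equation defines a hyperplane. Adding the hyperplanes $l(p)=u(p)$ proves statement 2. \qed

\section{Two impossibility lemmas}\label{app:obstr}

We first isolate part of a market. A \emph{frame} partitions $P$ into an ordered list $T$, a set $W$ and an ordered list $S$. It also divides the students into $m\ge2$ \emph{active} and $\nu=n-m$ \emph{passive} ones. If $\nu>0$, we require that $S$ is non-empty and that its last project $s^*$ has $l(s^*)>\nu$.

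The \emph{blocks} of the frame are, in order, the single projects of $T$, the set $W$, and the single projects of $S$. A feasible load vector is \emph{greedy} if, whenever block $X$ precedes block $Y$, all projects of $X$ are full or no project of $Y$ is in surplus. A profile is \emph{framed} if the active students rank the blocks in this order, with any orders inside $W$, and the passive students report a fixed order with $s^*$ first.

\begin{Lemma}\label{lem:frame}
Let $\hat x$ be greedy. In every ordinally efficient and envy-free assignment at a framed profile, the passive students hold only $s^*$, and each active student has the share $d=\hat x(W)/m$ of $W$. Her shares of the projects outside $W$ are the same for all active students and all such profiles and assignments.
\end{Lemma}
\begin{proof}
If $\nu>0$, some active student holds $s^*$, her worst project. By (F1), no passive student holds anything else. So every project with positive load has an active holder, and (F2) shows that the load vector $x$ is greedy.

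If $x$ and $\hat x$ had different block totals, there would be blocks with $x(X)<\hat x(X)$ and $x(Y)>\hat x(Y)$. If $X$ precedes $Y$, then $x$ is not greedy; otherwise $\hat x$ is not. So the totals agree. By (F3), the active students share each block equally.
\end{proof}

Below we describe only the active students and their orders on $W$. By Lemma~\ref{lem:frame}, this suffices for all comparisons.

\begin{Lemma}\label{lem:rigid}
Consider a frame with $\nu=0$ and a greedy vector $\hat x$. Suppose that the quotas allow only one vector $q$ of loads on $W$ with total $\hat x(W)$, and that $q$ is positive. Suppose $|W|\geq2$, let $a\in W$, and put $\alpha=q_a$ and $\beta=\max_{p\in W\setminus\{a\}}q_p$. If
\[
\alpha+\frac{\beta}{n-1}\le d,
\]
then the market is unsolvable.
\end{Lemma}
\begin{proof}
List $W\setminus\{a\}$ starting with a project $b$ of load $\beta$. Its total load is $nd-\alpha>(n-1)\alpha$. Let $B$ be the shortest initial segment with $q(B)\ge(n-1)\alpha$, and let $C$ be the rest of the list. Put $\theta=(\alpha+q(B))/n$, so that
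\[
\alpha\le\theta<\alpha+\beta/n<d.
\]
Writing a bar for a reversed list, consider these orders:
\[
\begin{array}{c|l|l}
\text{student}&\text{true order}&\text{misreport}\\ \hline
1& a,\ B,\ \overline C& b,\ a,\ B\setminus\{b\},\ \overline C\\
2& \overline B,\ C,\ a& \overline B,\ a,\ C\\
3,\dots,n& B,\ C,\ a&
\end{array}
\]
Let $\succ$ be the true profile and $\succ^i$ the profile in which only $i$ misreports. Take any ordinally efficient and envy-free mechanism. At each of the three profiles, students $2,\dots,n$ have a common share $y$ of $B$, by (F3). Put $z=r_1(B\cup\{a\})$.

\emph{Student 1 is the only holder of $a$ at all three profiles.} At $\succ^1$, her share of $b$ is at least everyone else's and equals that of students $3,\dots,n$. It therefore lies in $[\beta/n,\beta/(n-1)]$. If $r_{1a}<\alpha$ at $\succ$ or $\succ^1$, the hypothesis implies that she holds a project of $W$ that she ranks below $a$. This contradicts (F1), because the others rank $a$ last in $W$. If $r_{1a}<\alpha$ at $\succ^2$, then by (F1) she holds nothing in $B$. Thus $z<\alpha\le q(B)/(n-1)=y$, whereas (F3) gives $z=y+r_{2a}$.

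It follows that $z+(n-1)y=n\theta$ at all three profiles, and that $z=y=\theta$ at $\succ^2$.

Suppose a student ranks a list opposite to everybody else and has total share $w$ of it. By (F1), her share of any segment $D$ at her preferred end is $\min\{w,q(D)\}$. This applies to student 1 on $C$ at all three profiles, and to student 2 on $B$ at $\succ$ and $\succ^2$.

\emph{Student 1.} Suppose $z<\alpha+\beta/n$ at $\succ$. Her misreport preserves her share of $a$, and gives her at least $\alpha+\beta/n$ of $\{a,b\}$. So it strictly raises her share of each upper set from $\{a,b\}$ to $B\cup\{a\}$. Her later upper sets have the form $B\cup\{a\}\cup D$ with $D$ a final segment of $C$. Their shares $\min\{d,z+q(D)\}$ are non-decreasing in $z$. The misreport thus gives a strictly dominating row. Weak strategy-proofness therefore requires $z>\theta$, and so $y<\theta$, at $\succ$.

\emph{Student 2.} Her misreport then raises $y$ and lowers $z$. Her shares of upper sets within $B$ weakly rise, and her share of $B$ rises strictly. Let $D$ be a final segment of $C$. Since none of students $2,\dots,n$ holds $a$, envy-freeness gives them equal shares of $D$, namely
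\[
\bigl(q(D)-(d-z)\bigr)_+\big/(n-1).
\]
This weakly falls, so her share of the upper set $W\setminus(D\cup\{a\})$ weakly rises. Her misreport gives a strictly dominating row, and the mechanism is not weakly strategy-proof.
\end{proof}

The second lemma concerns flexible projects, whose loads the mechanism may choose.

\begin{Lemma}\label{lem:flex}
Consider a frame with a greedy vector $\hat x$ and $W=\{a\}\cup B\cup C$, where $B=\{b_1,\dots,b_j\}$, $C=\{c_1,\dots,c_k\}$ and $j,k\ge1$. Suppose that $l(a)=0$, that $l(b)<u(b)=\beta<\infty$ on $B$, and that $\gamma=l(c)<u(c)$ on $C$. Write $\hat x(W)=\sigma+j\beta+k\gamma$, and suppose that
\[
k\text{ divides }m-1,\qquad j\beta\le(m-1)\sigma,\qquad \sigma+\beta/m\le d<u(a).
\]
Then PSLQ is not weakly strategy-proof, and no mechanism is ordinally efficient, envy-free and lexicographically strategy-proof. If $j\beta=(m-1)\sigma$, the market is unsolvable.
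\end{Lemma}
\begin{proof}
Split students $2,\dots,m$ into $k$ groups of size $g=(m-1)/k$, with student 2 in group $k$. The true orders are
\[
\text{student 1: }\ a,\ B,\ C;\qquad\qquad \text{group }h:\ \ B,\ c_h,\ a,\ C\setminus\{c_h\},
\]
with every list in increasing order of index. At $\succ^1$, student 1 exchanges $a$ and $b_1$. At $\succ^2$, student 2 exchanges $c_k$ and $a$.

Take an ordinally efficient and envy-free assignment at $\succ$, $\succ^1$ or $\succ^2$. By (F3), students $2,\dots,m$ have equal shares of each project in $B$, hence at most $\beta/(m-1)$ of each. Let $y$ be their common total in $B$. Put $y_0=j\beta/(m-1)$ and $z=r_1(B\cup\{a\})$.

\textbf{Step 1: $a$ is not full.} If nobody but student 1 holds $a$, then $x_a\le d<u(a)$. Otherwise (F2) shows that all of $B$ is full, and then $x_a\le\sigma<u(a)$.

\textbf{Step 2: if all of $B$ is full, then $r_1(B)=0$ at $\succ$ and $\succ^2$, and $r_1(B)=\beta/m$ at $\succ^1$.} The projects of $B$ are then in surplus. By Step 1 and (F2), student 1 holds none that she ranks below $a$. At $\succ^1$, all active students share $b_1$ equally.

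\textbf{Step 3: every project of $C$ has load $\gamma$.} Suppose $c_h$ is in surplus. By Step 1 and (F2), only group $h$ holds it, so $g(d-y)>\gamma$. By (F2) again, all of $B$ is full. Step 2 then gives the contradiction
\[
k\gamma<(m-1)(d-y)=k\gamma+\sigma+r_1(B)-d\le k\gamma .
\]

Hence no project of $C$ is full. By (F2), nobody who ranks a project of $C$ above $a$ holds $a$. So $a$ is held only by student 1 and, at $\succ^2$, possibly by student 2. We obtain
\begin{equation}\label{eq:count}
z+(m-1)y+r_{2a}=\sigma+j\beta .
\end{equation}

\textbf{Step 4: at $\succ^2$, we have $y=y_0$ and $2r_{2a}=\sigma-y_0$.} By (F3), $z=y+r_{2a}$, so \eqref{eq:count} becomes $my+2r_{2a}=\sigma+j\beta$. If $r_{2a}>0$, then $B$ is full by (F2), and $y=y_0$ by Step 2. If $r_{2a}=0$, then $my=\sigma+j\beta\ge my_0$, so again $y=y_0$. The formula for $r_{2a}$ follows.

\textbf{Step 5: if $r_{2a}=0$, no member of group $h$ holds $c_{h'}$ with $h'<h$.} By \eqref{eq:count}, $(m-1)(d-y)=k\gamma-(d-z)$, so $g(d-y)\le\gamma$. Every active student outside group $h$ prefers $c_{h'}$ to $c_h$. If a member of the group held $c_{h'}$, then by (F1) the group would hold all of $c_h$ as well. Its total share of $C$ would exceed $\gamma$, a contradiction.

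\textbf{Step 6: $y=y_0$ at $\succ$ in each of the three settings of the lemma.} At $\succ^2$, student 2 has the largest possible share, $\beta/(m-1)$, of every project in $B$.
\begin{itemize}
\item Under PSLQ, the runs at $\succ$ and $\succ^2$ agree until all of $T\cup B$ has closed. So $y=y_0$ at $\succ$.
\item Under a lexicographically strategy-proof mechanism, $y<y_0$ at $\succ$ would make her misreport profitable.
\item Suppose $j\beta=(m-1)\sigma$ and the mechanism is weakly strategy-proof. By Steps 4 and 5, the rest of her share of $W$ at $\succ^2$ lies in $c_k$, her next best project. This row dominates her truthful row, so the two are equal.
\end{itemize}

\textbf{Step 7: student 1 then gains by misreporting.} At $\succ$, Step 6 and \eqref{eq:count} give $z=\sigma$. At $\succ^1$, Step 3 gives $r_{1a}=x_a\ge\sigma$. So the misreport weakly raises her share of every true upper set within $B\cup\{a\}$. Also $y<y_0$ at $\succ^1$, because each share of $b_1$ is at most $\beta/m$.

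Her remaining upper sets are $U_h=\{a\}\cup B\cup\{c_1,\dots,c_h\}$, and we include $h=0$. At both profiles, $U_h$ is an upper set for her and for groups $1,\dots,h$. By Step 5, each member of a later group has exactly $y$ of it. By (F3),
\[
r_1(U_h)=\frac{\sigma+j\beta+h\gamma-(k-h)gy}{hg+1}\qquad(0\le h\le k).
\]
This is non-increasing in $y$, and strictly decreasing for $h=0$. Her row at $\succ^1$ therefore strictly dominates her row at $\succ$. In each of the three settings, the mechanism is not weakly strategy-proof.
\end{proof}

\section{Theorem~\ref{th:domains}}\label{app:domains}

\subsubsection*{The four domains}

None of the four domains has a small quota, and none permits an exposed run. Over $\mathcal Q_1$, every load other than $x_a$ would be an integer, and so would $x_a$. Over $\mathcal Q_2$, no project has $l(a)=0$. Over $\mathcal Q_3$, we have $K(x)=nt$ at time $t$, so $t_c=1$. Over $\mathcal Q_4$, no project is full. By Lemma~\ref{lem:manip}, PSLQ is lexicographically strategy-proof. So statement 3 implies statements 1, 2 and 4.

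\subsubsection*{All other domains}

Suppose that $\mathcal Q$ lies in none of the four domains. We construct an unsolvable market in every case except Case 5. Such a market violates statements 1, 2 and 4. Case 5 is excluded by the additional hypothesis of the theorem, and there we refute statements 1 and 2.

\textbf{Case 1: $\mathcal Q$ has a small quota $\alpha$ and all pairs are rigid.} Take a market containing a project $a$ with the pair $(\alpha,\alpha)$, and replicate its students and projects many times. Let $W=P$, so that $d=1$. The largest load stays fixed as $n$ grows, so Lemma~\ref{lem:rigid} applies.

\textbf{Case 2: $\mathcal Q$ has a small quota $\alpha$ and a flexible pair.} Fix a list $E$ of projects with the flexible pair such that $u(E)-l(E)\ge1$. Let $W$ consist of $M$ projects with a pair containing $\alpha$, and let $n=\lceil M\alpha+l(E)\rceil$. If $\alpha$ is their lower quota, take $T=E$ and $S=\emptyset$. Otherwise take $T=\emptyset$ and $S=E$.

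Give each project of $W$ the load $\alpha$. Starting from the lower quotas, fill the projects of $E$ in order until the total is $n$. This vector is greedy. Its total on $W$ is $l(W)$ or $u(W)$, which determines the loads on $W$. As $M\to\infty$ we have $d\to1$, so Lemma~\ref{lem:rigid} applies.

From now on $\mathcal Q$ has no small quota. Since it lies in none of the four domains, it contains a non-integer quota $\xi$, a pair with lower quota zero, a pair with a positive lower quota, and a pair with a finite upper quota. Let $a$ be a project with $l(a)=0$. Then $u(a)\ge1$.

\textbf{Case 3: $\mathcal Q$ has a rigid pair $(\beta,\beta)$.} Let $W$ consist of $a$ and $M$ projects with this pair. Add one project with quota $\xi$, placing it in $T$ if $\xi$ is its upper quota and in $S$ otherwise. Let $n=\lceil M\beta+\xi\rceil$ and $\sigma=n-M\beta-\xi$.

There are arbitrarily large $M$ with $M\beta$ arbitrarily close to an integer. Along such a sequence, $\sigma\to\lceil\xi\rceil-\xi\in(0,1)$ and $d=1-\xi/n\to1$. The loads $\sigma$, $\beta$ and $\xi$ form a greedy vector. Since $a$ is the only flexible project of $W$, the total determines the loads on $W$. Lemma~\ref{lem:rigid} applies.

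In the last two cases all pairs are flexible. Choose a finite upper quota $\beta$ and a positive lower quota $\gamma$ from $\mathcal Q$, with one of them equal to $\xi$. Put $k=\lceil2\beta/\gamma\rceil$. We use markets consisting of $a$, of $J$ projects with upper quota $\beta$, and of $L$ projects with lower quota $\gamma$, where
\[
n=\sigma+J\beta+L\gamma,\qquad 0<\sigma<1 .
\]
Put $j=\lfloor(m-1)\sigma/\beta\rfloor$. Of the $J$ projects, place $j$ in $B$ and the rest in $T$. Of the $L$ projects, place $k$ in $C$ and the rest in $S$. The loads $\sigma,\beta,\gamma$ form a greedy vector. The choices of $j$ and $k$ give
\[
j\beta\le(m-1)\sigma,\qquad \sigma+\beta/m\le d\le\sigma+k\gamma/m .
\]
So Lemma~\ref{lem:flex} applies if we can take $m$ arbitrarily large with $\sigma$ bounded away from $0$ and $1$, subject to $k\mid m-1$, $J\ge j$ and $L\ge k$. If there are passive students, we also need $L>k$ and $\nu<\gamma$.

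\textbf{Case 4: $\beta$ and $\gamma$ are rational.} Let $\eta>0$ generate the group $\mathbb Z\beta+\mathbb Z\gamma$. It is not an integer, because its multiple $\xi$ is not. Put $\nu=\lfloor\eta\rfloor$ and $\sigma=\nu+1-\eta$. Then $\nu<\eta\le\gamma$ and $0<\sigma<1$.

Choose $m$ large such that $(m-1)/k$, $(m-1)/\eta$ and $(m-1)\sigma/\beta$ are integers, and let $n=m+\nu$. Then $j\beta=(m-1)\sigma$. Also $n-\sigma=m-1+\eta$ is a multiple of $\eta$. Hence
\[
n-\sigma-j\beta-(k+1)\gamma=(m-1)(1-\sigma)+\eta-(k+1)\gamma
\]
is a large multiple of $\eta$. Since $\beta/\eta$ and $\gamma/\eta$ are coprime positive integers, it is a non-negative integer combination of $\beta$ and $\gamma$. This gives $J\ge j$ and $L\ge k+1$. By Lemma~\ref{lem:flex}, the market is unsolvable.

\textbf{Case 5: $\beta$ or $\gamma$ is irrational.} The multiples of an irrational number are dense modulo $k$. So there are arbitrarily large $J$, with bounded $L\ge k$, such that $J\beta+L\gamma$ lies in $(1/2,2/3)$ modulo $k$. Indeed, if $\beta$ is irrational we may take $L=k$. If $\gamma$ is irrational, a fixed finite set of values of $L$ serves for all $J$.

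Let $\nu=0$ and $m=n=\lceil J\beta+L\gamma\rceil$. Then $k\mid m-1$ and $1/3<\sigma<1/2$. For large $J$, we have $j\le n/(2\beta)\le J$. By Lemma~\ref{lem:flex}, statements 1 and 2 fail. \qed

\section{Propositions~\ref{prop:sharp} and~\ref{prop:hard}}\label{app:props}

\subsubsection*{Proposition~\ref{prop:sharp}}

For statement 1, apply Lemma~\ref{lem:flex} with $W=P$, $m=3$, $j=k=1$ and $d=1$. The condition $\sigma+\beta/3\le1$ is equivalent to $2\sigma\le\gamma$. This gives both negative assertions.

Conversely, suppose some run is degenerate. Only $b$ can be full, so the run is exposed at some $(i,a)$, and $x_a=\sigma$. No project closes before $t_b=t_c$. Hence $i$ eats $a$ from time $0$, and the holders of $b$ eat it from time $0$. As $t_b<1\le\beta$, both other students hold $b$. Thus $\sigma=t_a=t_b=\beta/2$. When $\beta<2\sigma$, Theorem~\ref{th:generic} therefore applies.

For statement 2, let $W$ consist of one project with quota $\alpha$ and $n-2$ projects with quota $1$. If these are upper quotas, let $S$ consist of two further projects with upper quota $1$, and fill the blocks in order. If they are lower quotas, let $T$ consist of one further project with lower quota $1$, which takes all load not required by $W$. In both cases the loads on $W$ equal these quotas, and $d=(n-2+\alpha)/n$. For large $n$, the inequality of Lemma~\ref{lem:rigid} holds strictly. The construction and the inequality persist under small changes in the quotas.

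Statement 3 is Lemma~\ref{lem:rigid} with $W=P$, $\alpha=\varepsilon$, $\beta=2$ and $d=1$. \qed

\subsubsection*{Proposition~\ref{prop:hard}}

We reduce from the complement of \textsc{Subset Sum}. Given positive integers $w_1,\dots,w_r$ and a target $V\ge1$, take $n=5V+1$ students. Take projects with pairs $(0,w_1),\dots,(0,w_r)$, a project $a$ with pair $(0,\infty)$, and two rigid projects with quotas $2V$ and $2V+3/4$. The flexible projects must have total load $V+1/4$.

Suppose some of the $w_h$ sum to $V$. Put the corresponding projects in $T$, and the other projects with pairs $(0,w_h)$ in $S$. Let $W$ consist of $a$ and the two rigid projects. Filling $T$ and giving $a$ the load $1/4$ yields a greedy vector. Since
\[
\frac14+\frac{2V+3/4}{5V}\le\frac45\le\frac{4V+1}{5V+1}=d,
\]
the market is unsolvable by Lemma~\ref{lem:rigid}.

Suppose no such subset exists. In an exposed run, one flexible project would have load in $(0,1)$, and every other flexible project would be empty or full. The upper quotas of the full ones would sum to $V$, which is impossible. So no run is exposed, and by Lemma~\ref{lem:manip} PSLQ shows that the market is solvable. \qed

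\end{document}
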